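\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The worst-case growth factor in Gaussian elimination\\ for matrices with numerical range in a convex set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generalized Higham matrix has the form $A=B+\ii C$ with $B$ and $C$ Hermitian positive definite. Its growth factor in Gaussian elimination has been estimated through the condition numbers of $B$ and $C$, and through the angle of a sector containing its numerical range. We solve the underlying extremal problem for every convex set $\Omega\subset\CC$ that does not contain the origin. Over the matrices of all orders with numerical range in $\Omega$, the supremum of the growth factor without pivoting is exactly
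\[
\sup_{z,w\in\Omega}\frac{4|zw|}{|z+w|^{2}},
\]
and no pivoting strategy has a smaller worst case. For generalized Higham matrices this gives the best bound in terms of the four extreme eigenvalues of $B$ and $C$. It is strictly smaller than the condition number bound stated by Guo, Gu and Li, unless $A$ is a scalar matrix or $B$ and $C$ have the same extreme eigenvalues. We also obtain the exact constant for positive semidefinite matrices with a nonreal shift.
\end{abstract}

\section{Introduction}\label{sec1}

We are concerned with the direct solution of
\begin{equation}\label{eq:sys}
Ax=b,\qquad A\in\CC^{n\times n},\quad b\in\CC^n,
\end{equation}
when $A$ is not Hermitian but its quadratic form does not vanish on nonzero vectors. Such systems come, for instance, from Pad\'e schemes for parabolic equations \cite{AK} and from Helmholtz operators with a complex shift \cite{EOV}. They are usually sparse, so one would like to factorize $A$ without interchanges.

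Let $M_n(\CC)$ be the set of complex matrices of order $n$. Every $A\in M_n(\CC)$ can be written as $A=B+\ii C$ with $B$ and $C$ Hermitian. If both are positive definite, written $B>0$ and $C>0$, then $A$ is a \emph{generalized Higham matrix}, or an accretive-dissipative matrix. If they are also real, $A$ is a \emph{Higham matrix}. For these matrices $\kappa$ denotes the larger of the spectral condition numbers of $B$ and $C$. The \emph{numerical range} of $A$ is
\[
W(A)=\{x^*Ax:\ x\in\CC^n,\ x^*x=1\}.
\]
Let $a_{ij}^{(k)}$, $i,j>k$, be the entries of the active submatrix after $k$ steps of Gaussian elimination without pivoting, with $a_{ij}^{(0)}=a_{ij}$. The backward error of the method is governed by the \emph{growth factor}
\begin{equation}\label{eq:rho}
\rho_n(A)=\frac{\max_{0\le k<n}\max_{i,j>k}|a^{(k)}_{ij}|}{\max_{i,j}|a_{ij}|},
\end{equation}
see \cite[Chapter 9]{HB}. We include $k=0$, so that $\rho_n(A)\ge1$.

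The bound $\rho_n(A)\le2$ for Higham matrices originates in \cite{H98}, and was posed as an open problem in \cite[Problem 10.12]{HB} after an error had been found in its proof. Ikramov and Kucherov \cite{IK} obtained $(1+\sqrt{17})/4$ for Higham matrices with $B=I$. George, Ikramov and Kucherov \cite{GIK} proved the bounds $3$ for Higham matrices and $3\sqrt2$ for generalized ones, which Lin \cite{Lin} lowered to $2\sqrt2$ and $4$. Drury \cite{Drury} then settled Higham's problem. When $W(A)$ lies in a sector with vertex $0$ and half-angle $\alpha<\pi/2$, his determinantal inequality bounds the growth of the diagonal entries by $\sec^2\alpha$, and gives $\rho_n(A)\le\sec^3\alpha$. Further results for sectors are due to George and Ikramov \cite{GI}, Li and Sze \cite{LS}, and Drury and Lin \cite{DL}.

Our starting point is the main theorem of Guo, Gu and Li \cite{GGL}, which states that
\begin{equation}\label{eq:GGL}
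\frac{4\kappa}{(1+\kappa)^2}\le\rho_n(A)\le\frac{2(1+\kappa^2)}{(1+\kappa)^2}
\end{equation}
for generalized Higham matrices. Zhang \cite{Zhang} recently pointed out gaps in its proof. He showed that the two constants in \eqref{eq:GGL} are sharp bounds for the ratios $|a_{jj}^{(k)}|/|a_{jj}|$, and deduced the upper bound for Higham matrices. For generalized Higham matrices, whose largest entry may lie off the diagonal, he proved it with an extra factor $\sqrt2$ and conjectured that this factor can be removed.

These hypotheses confine $W(A)$ to a half-line, a sector or a rectangle. Elimination can in fact be carried out whenever $0\notin W(A)$. Dispensing with pivoting in this generality was the motivation of R.-C.~Li \cite{RCLi}, who estimated the numerical ranges of the Schur complements and remarked that his upper bound needed improvement to be of practical use.

We determine the worst case for every convex region. For a nonempty convex set $\Omega\subset\CC\setminus\{0\}$ and $z,w\in\Omega$ we have $(z+w)/2\in\Omega$, so we may define
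\begin{equation}\label{eq:G}
F(z,w)=\frac{4|zw|}{|z+w|^2},\qquad
g(\Omega)=\inf_{z,w\in\Omega}F(z,w),\qquad
G(\Omega)=\sup_{z,w\in\Omega}F(z,w).
\end{equation}
Taking $z=w$ shows that $g(\Omega)\le1\le G(\Omega)$. We write $g(A)$ and $G(A)$ when $\Omega=W(A)$. Our main result is that, whenever $0\notin W(A)$,
\[
g(A)\,|a_{jj}|\le|a_{jj}^{(k)}|,\qquad
|a_{ij}^{(k)}|\le G(A)\sqrt{|a_{ii}a_{jj}|},\qquad
\rho_n(A)\le G(A).
\]
Moreover, $G(\Omega)$ is exactly the supremum of the growth factor over the matrices of all orders with $W(A)\subseteq\Omega$. This remains so if each matrix is given its best row and column permutations.

The upper bound in \eqref{eq:GGL}, and with it Zhang's conjecture, follows from a rough estimate of $G$ on a rectangle. The exact value on the rectangle is smaller, except when $\kappa=1$ or the extreme eigenvalues of $B$ and $C$ coincide. For the test problem of \cite{GGL}, where the tabulated bounds exceed $1.97$, our theorem shows that $\rho_n(A)=1$.

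For the diagonal entries we use an argument of Li and Sze \cite{LS}. The main new step is Lemma~\ref{lem:orth}, which controls the off-diagonal entries, with no loss in the constant, by separating two rotated copies of $W(A)$.

Section~\ref{sec2} contains the bound, its optimality and its consequences, including versions for singular values and for floating-point arithmetic. Section~\ref{sec3} treats two model problems, and Section~\ref{sec4} concludes.

\section{Results}\label{sec2}

We partition $A\in M_n(\CC)$ as
\begin{equation}\label{eq:part}
A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix},\qquad A_{11}\in M_k(\CC).
\end{equation}
The active submatrix $(a_{ij}^{(k)})_{i,j>k}$ is the Schur complement $A/A_{11}=A_{22}-A_{21}A_{11}^{-1}A_{12}$. If $A$ and $A_{11}$ are nonsingular, then $(A/A_{11})^{-1}$ is the trailing block of $A^{-1}$. We write $e_j$ for the coordinate vectors, and $\|\cdot\|$ for the Euclidean and the spectral norm.

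The function $F$ is symmetric. It is unchanged if both arguments are conjugated, or multiplied by the same nonzero number. If $w/z=re^{\ii\theta}$ with $r>0$, then
\begin{equation}\label{eq:F}
F(z,w)=\left|1-\Bigl(\frac{z-w}{z+w}\Bigr)^2\right|=\frac{4}{r+r^{-1}+2\cos\theta}.
\end{equation}

\begin{lemma}[{\cite[Chapter 1]{HJ}}]\label{lem:W}
The set $W(A)$ is compact, convex and invariant under unitary similarity. It contains the eigenvalues of $A$ and the numerical range of every principal submatrix. The set $W(A_1\oplus A_2)$ is the convex hull of $W(A_1)\cup W(A_2)$. If $A$ is normal, $W(A)$ is the convex hull of its eigenvalues.
\end{lemma}

Hence, if $0\notin W(A)$, all principal submatrices of $A$ are nonsingular and no pivot vanishes.

The next lemma is a complex form of the Kantorovich inequality. Its proof is the sign change argument in the proof of \cite[Theorem 2.4]{LS}, where it is applied to sectors.

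\begin{lemma}\label{lem:kant}
Let $0\notin W(A)$ and let $x$ be a unit vector. There are $z,w\in W(A)$ such that
\[
(x^*Ax)(x^*A^{-1}x)=\frac{(z+w)^2}{4zw}.
\]
\end{lemma}

\begin{proof}
The case $n=1$ is trivial. For $n\ge2$, after a unitary similarity, we may assume that
\[
x=e_n,\qquad A=\begin{pmatrix}A_{11}&b\\c^{\top}&d\end{pmatrix},\qquad d\ne0 .
\]
Choose $\eta\in\CC$ with $\eta^2d=c^{\top}A_{11}^{-1}b$. Then $A/A_{11}=(1-\eta^2)d\neq0$, and the left-hand side equals $(1-\eta^2)^{-1}$. If $\eta=0$, take $z=w$. Otherwise put $v=\eta^{-1}A_{11}^{-1}b$, so that $b=\eta A_{11}v$ and $c^{\top}v=\eta d$. The unit vectors $y_\pm=(1+\|v\|^2)^{-1/2}\binom{\pm v}{1}$ satisfy
\[
y_\pm^*Ay_\pm=\frac{v^*A_{11}v+d\pm(v^*b+c^{\top}v)}{1+\|v\|^2}=(1\pm\eta)\mu,
\qquad \mu=\frac{v^*A_{11}v+d}{1+\|v\|^2}.
\]
Thus $z=(1+\eta)\mu$ and $w=(1-\eta)\mu$ lie in $W(A)$. In particular $\mu\ne0$, and $(z+w)^2/(4zw)=(1-\eta^2)^{-1}$.
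\end{proof}

The following inequality concerns orthogonal vectors, like the inequality of Wielandt used in \cite{GGL}. Orthogonality allows us to subtract a multiple of the identity from $A$, and hence to work with a sector whose vertex is not the origin.

\begin{lemma}\label{lem:orth}
Let $0\notin W(A)$. If $x,y\in\CC^n$ and $y^*x=0$, then
\begin{equation}\label{eq:orth}
|y^*Ax|^2\le G(A)\,|x^*Ax|\,|y^*Ay|.
\end{equation}
\end{lemma}

\begin{proof}
By compactness $G(A)$ is finite. Fix $t>0$ with $1+t^2>G(A)$. If $z,w\in W(A)$ satisfied $(1+\ii t)z=(1-\ii t)w$, we would have
\[
F(z,w)=F(1-\ii t,1+\ii t)=1+t^2>G(A),
\]
which is impossible. The compact convex sets $(1+\ii t)W(A)$ and $(1-\ii t)W(A)$ are therefore disjoint, and some line separates them strictly. That is, there are $\xi\in\CC$ with $|\xi|=1$ and $\lambda\in\mathbb R$ such that
\[
\im\bigl((1-\ii t)\xi z\bigr)<\lambda<\im\bigl((1+\ii t)\xi z\bigr)\qquad\text{for all }z\in W(A).
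\]
Write $\xi A=H+\ii K$ with $H$ and $K$ Hermitian. The last inequalities say that $K-tH<\lambda I<K+tH$, or
\[
-tH<K-\lambda I<tH .
\]
Hence $H>0$, and the Hermitian matrix $T=H^{-1/2}(K-\lambda I)H^{-1/2}$ has $\|T\|<t$. We now have the usual factorization of a sectorial matrix,
\[
\xi A-\ii\lambda I=H^{1/2}(I+\ii T)H^{1/2},\qquad \|I+\ii T\|^2\le1+t^2 .
\]
Since $y^*x=0$, it follows that
\[
|y^*Ax|^2=|y^*(\xi A-\ii\lambda I)x|^2\le(1+t^2)(x^*Hx)(y^*Hy).
\]
Finally, $x^*Hx=\re(\xi x^*Ax)\le|x^*Ax|$, and likewise for $y$. Letting $1+t^2$ decrease to $G(A)$ gives \eqref{eq:orth}.
\end{proof}

The two lemmas combine to give the main theorem.

\begin{theorem}\label{th:main}
Let $A\in M_n(\CC)$ and $0\notin W(A)$. For $0\le k<n$ and $i,j>k$,
\begin{equation}\label{eq:main}
g(A)\,|a_{jj}|\le|a_{jj}^{(k)}|\qquad\text{and}\qquad
|a_{ij}^{(k)}|\le G(A)\sqrt{|a_{ii}a_{jj}|}.
\end{equation}
In particular,
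\begin{equation}\label{eq:mainrho}
\rho_n(A)\le G(A)=\max_{z,w\in W(A)}\frac{4|zw|}{|z+w|^2}.
\end{equation}
\end{theorem}

\begin{proof}
Let $A'$ be the principal submatrix of $A$ with indices $1,\dots,k,j$. Its last diagonal entry is $a_{jj}$, and that of its inverse is $1/a_{jj}^{(k)}$. By Lemma~\ref{lem:kant}, $|a_{jj}^{(k)}|=F(z,w)|a_{jj}|$ for some $z,w\in W(A')\subseteq W(A)$. Thus
\begin{equation}\label{eq:diag}
g(A)|a_{jj}|\le|a_{jj}^{(k)}|\le G(A)|a_{jj}|.
\end{equation}

Now let $i\ne j$. With the partition \eqref{eq:part}, put
\[
x=\begin{pmatrix}-A_{11}^{-1}A_{12}e_{j-k}\\ e_{j-k}\end{pmatrix},
\qquad\text{so that}\qquad
Ax=\begin{pmatrix}0\\(A/A_{11})e_{j-k}\end{pmatrix};
\]
for $k=0$ this means $x=e_j$. Then
\[
e_i^*x=0,\qquad e_i^*Ax=a_{ij}^{(k)},\qquad x^*Ax=a_{jj}^{(k)}.
\]
Lemma~\ref{lem:orth}, applied to the original matrix $A$, and \eqref{eq:diag} yield
\[
|a_{ij}^{(k)}|^2\le G(A)\,|a_{ii}|\,|a_{jj}^{(k)}|\le G(A)^2|a_{ii}a_{jj}|.
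\]
This proves \eqref{eq:main}, and \eqref{eq:mainrho} follows from \eqref{eq:rho}.
\end{proof}

We turn to optimality. Let $\rho_n^{\min}(A)$ be the minimum of $\rho_n(PAQ)$ over the permutation matrices $P,Q$ for which no pivot of $PAQ$ vanishes. It is a lower bound for the growth factor under any pivoting strategy. To estimate it we use the observation of Higham and Higham \cite{HH} that the last pivot is always the reciprocal of an entry of $A^{-1}$.

\begin{theorem}\label{th:sharp}
In the following statements the suprema are taken over matrices of all orders.
\begin{enumerate}
\item[(i)] For every nonempty convex set $\Omega\subset\CC\setminus\{0\}$,
\[
\sup_{W(A)\subseteq\Omega}\rho_n(A)=\sup_{W(A)\subseteq\Omega}\rho_n^{\min}(A)=G(\Omega)\in[1,\infty].
\]
If $\Omega$ is compact, both suprema are attained by a normal complex symmetric matrix. If $\Omega$ lies in the first quadrant, matrices of order two suffice.
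\item[(ii)] For the same class of matrices, the infimum of the ratios $|a_{jj}^{(k)}|/|a_{jj}|$ is $g(\Omega)$.
\item[(iii)] For every matrix $A_0$ with $0\notin W(A_0)$,
\[
\sup_{W(A)=W(A_0)}\rho_n(A)=G(A_0).
\]
Thus \eqref{eq:mainrho} is the smallest bound that depends on $W(A)$ alone.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{th:main} gives one inequality in each statement, so we need only examples. When $m$ is a power of two, let $U_m$ be a real orthogonal matrix of order $m$ with entries $\pm m^{-1/2}$, such as a Kronecker power of $2^{-1/2}\bigl(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\bigr)$.

(i) Let $z,w\in\Omega$, $\mu=(z+w)/2$ and $\nu=(z-w)/2$. Choose a power of two $m\ge\max\{1,|\nu/\mu|^2\}$ and set
\begin{equation}\label{eq:E}
E=\mu I_{2m}+\nu J,\qquad J=\begin{pmatrix}0&U_m\\U_m^{\top}&0\end{pmatrix}.
\end{equation}
The matrix $J$ is real symmetric with eigenvalues $\pm1$. Hence $E$ is normal and complex symmetric, $W(E)$ is the segment $[z,w]\subseteq\Omega$, and
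\[
E^{-1}=\frac{\mu I-\nu J}{zw}.
\]
By the choice of $m$, the largest modulus of an entry is $|\mu|$ for $E$ and $|\mu|/|zw|$ for $E^{-1}$. For any admissible $P$ and $Q$, the last pivot of $PEQ$ is the reciprocal of the last diagonal entry of $Q^{\top}E^{-1}P^{\top}$, so its modulus is at least $|zw|/|\mu|$. Therefore
\[
\rho_{2m}(E)\ge\rho_{2m}^{\min}(E)\ge\frac{|zw|}{|\mu|^2}=F(z,w).
\]
Now take the supremum over $z$ and $w$, which is attained if $\Omega$ is compact. In the first quadrant $|\nu|\le|\mu|$, and $m=1$ is allowed.

(ii) We have $E/(\mu I_m)=(zw/\mu)I_m$. After $m$ steps, each active diagonal entry of $E$ therefore has $F(z,w)$ times its original modulus.

(iii) Form $E$ from points $z,w\in W(A_0)$ with $F(z,w)=G(A_0)$. For a power of two $N$ larger than the order of $A_0$, let
\[
A_N=E\oplus U_N^{\top}(A_0\oplus\mu I)U_N .
\]
Since $[z,w]\subseteq W(A_0)$, Lemma~\ref{lem:W} gives $W(A_N)=W(A_0)$. The second summand equals $\mu I+U_N^{\top}((A_0-\mu I)\oplus0)U_N$. Its entries have modulus at most $|\mu|+L/N$, where $L$ is the sum of the moduli of the entries of $A_0-\mu I$. As $zw/\mu$ is a pivot of $A_N$, the growth factor of $A_N$ is at least $G(A_0)|\mu|/(|\mu|+L/N)$. Let $N\to\infty$.
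\end{proof}

\begin{remark}\label{rem:sector}
If $\Omega$ lies in a sector with vertex $0$ and half-angle $\alpha<\pi/2$, then \eqref{eq:F} gives $G(\Omega)\le\sec^2\alpha$. For compact $\Omega$, equality requires two points of $\Omega$ of the same modulus, one on each edge of the sector. Also, the ratios $|a_{ij}^{(k)}|/\sqrt{|a_{ii}a_{jj}|}$ do not change when $A$ is replaced by $DAD$ with $D$ positive diagonal. So $G(A)$ may be replaced by $\inf_DG(DAD)$ in Theorem~\ref{th:main}.
\end{remark}

For generalized Higham matrices the relevant region is a rectangle.

\begin{corollary}\label{cor:rect}
Let $A=B+\ii C$ be a generalized Higham matrix. Let $b_1\le b_2$ be the extreme eigenvalues of $B$, let $c_1\le c_2$ be those of $C$, and put $R=[b_1,b_2]+\ii[c_1,c_2]$. Then $\rho_n(A)\le G(R)$, and no smaller bound depends on these four numbers alone. If $b_2^2-b_1^2\le c_2^2-c_1^2$, then
\begin{equation}\label{eq:rect}
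G(R)=\max_{c_1\le y\le c_2}\frac{4\sqrt{(b_2^2+c_1^2)(b_1^2+y^2)}}{(b_1+b_2)^2+(c_1+y)^2};
\end{equation}
otherwise the same formula holds with the letters $b$ and $c$ interchanged. Moreover,
\begin{equation}\label{eq:compare}
\frac{4\kappa}{(1+\kappa)^2}\le g(R)\le G(R)\le\frac{2(1+\kappa^2)}{(1+\kappa)^2},
\end{equation}
and the last inequality is strict unless $\kappa=1$ or $(b_1,b_2)=(c_1,c_2)$.
\end{corollary}

\begin{proof}
Since $W(A)\subseteq R$, the bound follows from Theorem~\ref{th:main}. For its optimality, apply Theorem~\ref{th:sharp}(iii) to the diagonal matrix whose entries are the corners of $R$. Every matrix with numerical range $R$ is a generalized Higham matrix with the four prescribed extreme eigenvalues.

The map $z\mapsto\ii\bar z$ preserves $F$ and interchanges real and imaginary parts. We may therefore assume that $b_2^2-b_1^2\le c_2^2-c_1^2$. Put
\[
z_0=b_2+\ii c_1,\qquad w_y=b_1+\ii y,\qquad \theta(y)=\arg w_y-\arg z_0 ,
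\]
with arguments in $(0,\pi/2)$. The quotient in \eqref{eq:rect} is $F(z_0,w_y)$, so we must show that each value of $F$ on $R\times R$ is at most one of these quotients. By our assumption, $y_0=(c_1^2+b_2^2-b_1^2)^{1/2}$ lies in $[c_1,c_2]$, and $|w_{y_0}|=|z_0|$.

Let $z,w\in R$ be labelled so that $\theta=\arg w-\arg z\ge0$. In $R$ the argument is smallest at $z_0$ and largest at $w_{c_2}$, hence $\theta\le\theta(c_2)$. If $\theta\le\theta(y_0)$, then \eqref{eq:F} gives
\[
F(z,w)\le\frac{4}{2+2\cos\theta(y_0)}=F(z_0,w_{y_0}).
\]
Otherwise $\theta=\theta(y)$ for some $y\in(y_0,c_2]$. With $\phi=\arg z$ and $\phi_0=\arg z_0\le\phi$, we have
\[
\frac{|w|}{|z|}=\frac{\re w}{\re z}\cdot\frac1{\cos\theta-\tan\phi\sin\theta}
\ge\frac{b_1}{b_2}\cdot\frac1{\cos\theta-\tan\phi_0\sin\theta}=\frac{|w_y|}{|z_0|}\ge1 .
\]
The denominators are positive because $\phi+\theta<\pi/2$. As $r+r^{-1}$ increases for $r\ge1$, \eqref{eq:F} gives $F(z,w)\le F(z_0,w_y)$. This proves \eqref{eq:rect}.

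Let $q=(\kappa-1)/(\kappa+1)$. All $z,w\in R$ satisfy
\begin{equation}\label{eq:q}
|\re(z-w)|\le q\re(z+w),\qquad|\im(z-w)|\le q\im(z+w).
\end{equation}
So $\eta=(z-w)/(z+w)$ has modulus at most $q$, and $F(z,w)=|1-\eta^2|$ lies between $1-q^2$ and $1+q^2$. This is \eqref{eq:compare}.

Suppose that $\kappa>1$ and $F(z,w)=1+q^2$ for some $z,w\in R$. Then $\eta=\pm\ii q$, so both inequalities in \eqref{eq:q} are equalities. This forces $b_2=\kappa b_1$ and $c_2=\kappa c_1$, with $z$ and $w$ at opposite corners of $R$. Since $\eta$ is purely imaginary, $|z|=|w|$. Hence $b_2^2+c_1^2=b_1^2+c_2^2$, which gives $b_1=c_1$ and $b_2=c_2$.
\end{proof}

For a half-line the constant has a closed form. Here the Hermitian part of the matrix may be indefinite.

\begin{corollary}\label{cor:shift}
Let $A=\xi(K+\zeta I)$, where $K$ is Hermitian positive semidefinite, $\xi\ne0$ and $\im\zeta\ne0$. Put $p=\re\zeta/|\im\zeta|$ and $t_p=\frac12(\sqrt{p^2+8}-p)$. Then
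\begin{equation}\label{eq:psi}
\rho_n(A)\le\psi(p):=
\begin{cases}
1,&p\ge1,\\[1mm]
t_p^2\sqrt{\dfrac{1+p^2}{1+t_p^2}},&p<1.
\end{cases}
\end{equation}
For every such $\xi$ and $\zeta$, equality holds for some $n$ and some real $K$.
\end{corollary}

\begin{proof}
We may take $\xi=1$, and then $W(A)\subseteq\Omega=\zeta+[0,\infty)$. We show that $F$ has the maximum $\psi(p)$ on $\Omega\times\Omega$. The bound then follows from Theorem~\ref{th:main}. Equality holds for the matrix $E$ in \eqref{eq:E} formed from a maximizing pair, and $E-\zeta I$ is real symmetric with eigenvalues $z-\zeta\ge0$ and $w-\zeta\ge0$.

After scaling and, if necessary, conjugation, we may assume that $\zeta=p+\ii$. Write $z=s-h+\ii$ and $w=s+h+\ii$ with $0\le h\le s-p$. Then
\begin{equation}\label{eq:line}
F(z,w)^2=\frac{|(s+\ii)^2-h^2|^2}{(1+s^2)^2}=1+\frac{h^2(h^2+2-2s^2)}{(1+s^2)^2}.
\end{equation}
If $p\ge1$, then $s\geq1$ and $h^2\le(s-1)^2\le2(s^2-1)$, so $F\le1$.

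Let $p<1$. For fixed $s$, the expression \eqref{eq:line} is convex in $h^2$, so it is largest at $h=0$ or at $h=s-p$. It therefore suffices to maximize
\[
f(t)=F(p+\ii,t+\ii)=\frac{\sqrt{(1+p^2)(1+t^2)}}{1+s^2},\qquad s=\frac{p+t}2,\quad t\ge p .
\]
We have $f(p)=1$ and $f(t)\to0$ as $t\to\infty$. By \eqref{eq:line}, $f(t)>1$ when $s>p$ and $|s|<1$. The maximum is thus attained at a critical point $t>p$. Since
\[
\frac{f'(t)}{f(t)}=\frac{t}{1+t^2}-\frac{s}{1+s^2}=\frac{(t-s)(1-st)}{(1+t^2)(1+s^2)},
\]
such a point satisfies $st=1$, that is, $t^2+pt-2=0$. There $f(t)=t^2\sqrt{(1+p^2)/(1+t^2)}$, an increasing function of $|t|$. The positive root $t_p$ exceeds $p$. The negative root can exceed $p$ only if $p<0$, and then its modulus is less than $t_p$. Hence the maximum is $f(t_p)=\psi(p)$.
\end{proof}

For example, $I+\ii C=\ii(C-\ii I)$ corresponds to $p=0$. The constant $(1+\sqrt{17})/4\approx1.281$ of \cite{IK} can thus be replaced by $\psi(0)=2/\sqrt3\approx1.155$. We can also list the regions that allow no growth at all.

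\begin{corollary}\label{cor:one}
Let $\Omega\subset\CC\setminus\{0\}$ be nonempty and convex. Every matrix with numerical range in $\Omega$ has growth factor $1$ if and only if $\Omega\subseteq\xi(\zeta+[0,\infty))$ for some $\xi\ne0$ and some $\zeta$ with $|\im\zeta|\le\re\zeta$.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:sharp}(i) we must decide when $G(\Omega)=1$. The condition is sufficient, by \eqref{eq:F} with $\theta=0$ if $\zeta$ is real, and by the preceding proof otherwise.

Conversely, let $G(\Omega)=1$. An interior point $\mu$ of $\Omega$ would give $F(\mu e^{\ii\theta},\mu e^{-\ii\theta})=\sec^2\theta>1$ for small $\theta>0$. So $\Omega$ lies on a line. If it lies on a line through $0$, it lies on a ray and we take $\zeta=0$. Otherwise $\Omega$ has more than one point, and after multiplication by a nonzero constant it is an interval of the line $\mathbb R+\ii$. By \eqref{eq:line} with small $h$, no relative interior point $s+\ii$ of this interval has $|s|<1$. Thus $\Omega$ lies in $1+\ii+[0,\infty)$ or in $-(1-\ii+[0,\infty))$.
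\end{proof}

The same constant controls the active submatrices in every unitarily invariant norm. For sectors, with $\sec^2\alpha$ in place of $G(A)$, the next inequality is due to Drury and Lin \cite{DL}.

\begin{corollary}\label{cor:sv}
Let $0\notin W(A)$, let $A$ be partitioned as in \eqref{eq:part} with $1\le k<n$, and let $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values. Then
\[
\sigma_j(A/A_{11})\le G(A)\,\sigma_j(A_{22}),\qquad j=1,\dots,n-k .
\]
On the class of all matrices with numerical range in a nonempty convex set $\Omega\not\ni0$, the constant $G(\Omega)$ is best possible for each $j$.
\end{corollary}

\begin{proof}
Put $S=A/A_{11}$. Lemma~\ref{lem:kant}, applied to vectors whose first $k$ coordinates vanish, gives
\[
\|A_{22}y\|\,\|S^{-1}y\|\ge|y^*A_{22}y|\,|y^*S^{-1}y|\ge1/G(A)
\]
for every unit vector $y\in\CC^{n-k}$. Take a subspace $V$ of codimension $j-1$ on which $\|A_{22}y\|\le\sigma_j(A_{22})\|y\|$. Then $\|Sx\|\le G(A)\sigma_j(A_{22})\|x\|$ for all $x\in S^{-1}V$, and the min-max principle gives the inequality. For the matrix \eqref{eq:E} with $k=m\ge j$, the ratio of the two singular values is $F(z,w)$, which proves optimality.
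\end{proof}

Finally, the hypothesis $0\notin W(A)$ survives small perturbations, so the bound carries over to the computed entries. The induction below is of the standard kind used to show that a factorization runs to completion; see \cite[Chapter 10]{HB} and \cite{Mathias}.

\begin{corollary}\label{cor:fl}
Let $n\ge2$, $0\notin W(A)$ and $0<\varepsilon<1$. Put
\[
\delta=\min_{z\in W(A)}|z|,\qquad M=\max_j|a_{jj}|,\qquad
\Gamma=\frac{(1+\varepsilon)^3}{(1-\varepsilon)^2}\,G(A).
\]
Suppose that each complex arithmetic operation has relative error at most $u$, and that $3n^2u\Gamma M\le\varepsilon\delta$. Then elimination without pivoting meets no zero pivot, and all computed active entries have modulus at most $\Gamma M$.
\end{corollary}

\begin{proof}
Let $\|\Delta\|\le\varepsilon\delta$. Each point of $W(A+\Delta)$ is within $\varepsilon\delta$ of a point of $W(A)$. For $z,w\in W(A)$, the numbers $|z|$, $|w|$ and $|z+w|/2$ are at least $\delta$. It follows that $0\notin W(A+\Delta)$ and
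\[
G(A+\Delta)\le\frac{(1+\varepsilon)^2}{(1-\varepsilon)^2}\,G(A).
\]
As $\delta\le M$, the diagonal entries of $A+\Delta$ have modulus at most $(1+\varepsilon)M$. By Theorem~\ref{th:main}, all exact active entries of $A+\Delta$ have modulus at most $\Gamma M$. Note also that the hypothesis implies $u\le1/12$.

We claim that the computed active submatrix after $k$ steps is the exact one of a matrix $A+\Delta_k$ with
\[
\|\Delta_k\|\le6u\Gamma M\sum_{l=1}^k(n-l)\le\varepsilon\delta .
\]
By the first paragraph, this proves the corollary. We start with $\Delta_0=0$. Assume the claim for some $k<n-1$, so that the next pivot is nonzero. An exact step would replace an active entry $a$ by $a-d$, where $|a|\le\Gamma M$ and $|a-d|\le\Gamma M$, and hence $|d|\le2\Gamma M$. The computed value is
\[
\bigl(a-d(1+\epsilon_1)(1+\epsilon_2)\bigr)(1+\epsilon_3),\qquad|\epsilon_l|\le u .
\]
It differs from $a-d$ by at most $u\Gamma M+2\Gamma M(2u+u^2)(1+u)\le6u\Gamma M$. These errors form a matrix $D$ of order $n-k-1$ with $\|D\|\le6u\Gamma M(n-k-1)$. Adding $D$ to the trailing block of a matrix adds $D$ to the corresponding Schur complement. So $\Delta_{k+1}=\Delta_k+(0\oplus D)$ has the required properties.
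\end{proof}

\section{Numerical examples}\label{sec3}

Let $K>0$ be the five-point discretization of the negative Laplacian on the unit square with Dirichlet boundary conditions. The values given here are evaluations of the formulas in Section~\ref{sec2}. They hold for every mesh size and, by Lemma~\ref{lem:W}, for every ordering of the grid points.

The first example is the test problem of \cite{GGL}, which comes from a Pad\'e scheme with time step $\tau>0$ \cite{AK}. Its matrix can be written as
\[
A=\Bigl(K+\frac{3-\sqrt3}{\tau}I\Bigr)+\ii\Bigl(K+\frac{3+\sqrt3}{\tau}I\Bigr)
=(1+\ii)\Bigl(K+\frac{3+\ii\sqrt3}{\tau}I\Bigr).
\]
The values of the upper bound \eqref{eq:GGL} reported in \cite{GGL} range from $1.9722$ to $1.9997$. Corollary~\ref{cor:shift} applies with $p=\sqrt3$ and shows that $\rho_n(A)=1$ for every $\tau$.

The second example is the shifted Helmholtz matrix
\[
A=K-\omega^2(1+\ii\beta)I,\qquad\omega>0,\quad\beta>0,
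\]
of the type used as a preconditioner in \cite{EOV}. Its real part is in general indefinite, so \eqref{eq:GGL} does not apply. Corollary~\ref{cor:shift} gives $\rho_n(A)\le\psi(-1/\beta)$ for every wave number $\omega$.

Table~\ref{tab1} compares $\psi(p)$ with
\[
\sec^2\alpha=\frac{2\sqrt{1+p^2}}{\sqrt{1+p^2}+p},
\]
where $\alpha$ is the half-angle of the smallest sector containing $p+\ii+[0,\infty)$. This is the bound that the sector inequalities of \cite{Drury,LS} give for the diagonal entries. As $p\to-\infty$, we have $\psi(p)\sim p^2$ and $\sec^2\alpha\sim4p^2$.

\begin{table}[htbp]
\centering
\caption{The exact worst case $\psi(p)$ over positive semidefinite $K$ of all orders, and the sector constant.}\label{tab1}
\medskip
\begin{tabular}{lrrr}
\toprule
Shift & $p$ & $\psi(p)$ & $\sec^2\alpha$\\
\midrule
Pad\'e scheme & $\sqrt3$ & $1$ & $1.072$\\
Purely imaginary & $0$ & $1.155$ & $2$\\
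Helmholtz, $\beta=1$ & $-1$ & $2.530$ & $6.828$\\
Helmholtz, $\beta=0.5$ & $-2$ & $5.737$ & $18.944$\\
Helmholtz, $\beta=0.1$ & $-10$ & $101.981$ & $402.998$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec4}

For matrices with numerical range in a convex set $\Omega$ that avoids the origin, the worst-case growth factor over all orders is the supremum of $4|zw|/|z+w|^2$ on $\Omega\times\Omega$, and pivoting cannot reduce it. The condition number bounds for generalized Higham matrices and the sector bounds are estimates of this one quantity. When $\Omega$ lies in the first quadrant, matrices of order two already give the supremum. For wider regions our examples may need a larger order, and we have not determined the worst case for each fixed $n$.

\end{document}
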